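# A Quadratic Invariant for Arbitrarily Infrequent Audits in Bidirectional Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjicostis and Domínguez-García showed that running sums let the nodes of an averaging network audit their neighbors at random times instead of at every iteration. This paper asks whether the frequency of the audits can tend to zero. We keep their setting: links are bidirectional, two-hop broadcasts are available, the trustworthy nodes form a connected graph, and no two malicious nodes are neighbors. The answer is negative for their checks, and for all linear checks with bounded memory and predetermined coefficients that never blame a correct node. It becomes positive when one check is quadratic. We give a deterministic audit in which each node reports three numbers per link, and which works with every infinite schedule, even one known to the adversary. The trustworthy nodes converge to the exact average of the nodes that are not cut off. The error is $O(\sqrt{k}\,\rho^k)$ at iteration $k$, provided the design parameter $\rho<1$ is at least the second eigenvalue of the surviving network; a valid $\rho$ can be computed from the number of nodes. The audit misses some deviations, as any continuous local audit of bounded size must, but these cannot change the limit or the guaranteed rate.

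## I. Introduction and Motivation

In distributed averaging, one node that manipulates its updates can determine the outcome. A common defense has each node verify its neighbors' updates using information about their neighbors. Doing so at every iteration costs more than the averaging itself.

Hadjicostis and Domínguez-García [1] reduce this cost with a local invariant, which ties the value of a node to the running sums around it. An audit of the invariant reveals the *total* of all errors that the node has introduced. An error that is introduced and withdrawn between two audits leaves no trace in this total, although it disturbs the rest of the network. For this reason, the audits in [1] occur at random times, so that a node that keeps cheating is eventually caught in the act. This leaves a natural question: *how infrequent can the audits be?*

We show that the checks of [1] need a positive audit frequency, and that a quadratic invariant removes this need. The averaging iteration is unchanged. Each node keeps a constant number of accumulators per neighbor, and at an audit it reports three numbers per link, however long ago the previous audit took place.

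Under the communication and topology assumptions of [1], every infinite audit schedule then gives exact average consensus among the trustworthy nodes and those malicious nodes that are not cut off (Theorem 2). The scheme needs an upper bound $\rho<1$ on the second eigenvalue of the surviving network. If the adversary never loses a link, the values obey

$$\|x[k]-\overline X\mathbf 1\|\le(1+\sqrt k)\,\rho^k\,\|x[0]-\overline X\mathbf 1\|$$

at every iteration, including those between audits. Here $\overline X$ is the initial average. When $\rho$ equals the second eigenvalue, this is the attack-free bound up to the factor $1+\sqrt k$. In contrast, a continuous local audit that detects every deviation in $T$ iterations needs $T$ numbers per link (Proposition 1). Certifying convergence is therefore much cheaper than certifying the updates.

The closest earlier work is [1], together with the non-concurrent checks of [2] and the extensions of the running-sum invariant to directed graphs in [3], [4]. In the deterministic scheme of Zheng et al. [5], and in those of Yuan and Ishii [6], each node relays its neighbors' values at every iteration. A stochastic variant in [5] checks each iteration with a fixed probability and obtains the average in expectation. Unlike ours, the schemes of [6] cover directed graphs and neighboring malicious nodes. Observer-based methods [7], [8] avoid two-hop information, but rely on knowledge of the network dynamics and on connectivity that grows with the number of malicious nodes. We know of no earlier deterministic, bounded-memory audit of the averaging iteration whose communication per iteration tends to zero.

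Several ingredients are borrowed. Having each neighbor verify its own entry of a report, as well as the total, is the detection pattern of [5]. Dropping a contested link appears in [1] and, as dispute control, in [9]. Energy balances have been used to detect attacks on control systems [10], [11], and exponentially weighted quadratic constraints are a standard way to prove convergence rates [12]. The new ingredient is a constraint that splits over links, can be verified from broadcasts alone, and forces the spectral rate on arbitrarily behaving nodes. Randomized fingerprints [13] offer another route, given secret coefficients or stored histories; we need neither.

Section II gives the background. Section III derives the invariant, describes the audit, and proves its correctness, and Section IV illustrates it. Section V establishes the limits of other checks. Section VI treats finite precision and accelerated iterations, and Section VII concludes.

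## II. Mathematical Background and Notation

### A. Graph-Theoretic Notions and Communication Topology

The network is a connected bidirectional graph $\mathcal G=(\mathcal V,\mathcal E)$ with nodes $v_1,\dots,v_N$, where $N\ge2$. It operates in synchronous iterations. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

**Assumption 0.** Each node knows $N$, its neighbors, and their neighbor lists. A broadcast is received identically by all neighbors of the sender in $\mathcal G$, and a two-hop broadcast by all nodes within distance two. Receivers can identify the sender. A missing or malformed value is read as zero.

For a connected subgraph $\mathcal H$ with $n$ nodes and Laplacian $L_{\mathcal H}$, let $W_{\mathcal H}=I-L_{\mathcal H}/N$. Let $\mu(\mathcal H)$ be the largest eigenvalue of $W_{\mathcal H}$ on $\mathbf 1^\perp$, with $\mu(\mathcal H)=0$ if $n=1$.

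The eigenvalues of $L_{\mathcal H}$ lie in $[0,n]$, and for $n\geq2$ the second smallest is at least $2(1-\cos(\pi/n))\ge4/n^2$ [14]. Hence $W_{\mathcal H}$ is symmetric, stochastic and positive semidefinite, and

$$\mu(\mathcal H)\le 1-4/N^3. \tag{1}$$

### B. Average Consensus via Running Sums

At iteration $k$, node $v_j$ broadcasts a value $x_j[k]$. This is equivalent to broadcasting the running sum $\sigma_j[k+1]=\sum_{t=0}^kx_j[t]$, where $\sigma_j[0]=0$. The initial value of any node is the value $x_j[0]$ that it announces.

Links may be removed during the execution, and those that remain are called *live*. Let $\mathcal N_j[k]$ be the set of live neighbors of $v_j$ when it computes $x_j[k+1]$. By [1, Theorem 1], the averaging algorithm of [1] can be written as

$$x_j[k+1]=x_j[0]+\frac1N\sum_{v_l\in\mathcal N_j[k]}\big(\sigma_l[k+1]-\sigma_j[k+1]\big). \tag{2}$$

We take (2) as the update rule. The *residual* of any node $v_i$ is

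$$u_i[k]=x_i[k+1]-x_i[k]-\frac1N\sum_{v_l\in\mathcal N_i[k]}\big(x_l[k]-x_i[k]\big). \tag{3}$$

A node that follows (2) has $u_i[0]=0$. Subtracting consecutive instances of (2) shows that it also has $u_i[k]=0$ whenever $\mathcal N_i[k]=\mathcal N_i[k-1]$.

## III. Trustworthy Averaging with Sparse Audits

### A. Problem Formulation

A nonempty set $\mathcal V_T$ of trustworthy nodes follows the protocol. The other nodes are malicious. They may collude, know the entire state of the system, and send any messages allowed by Assumption 0. The following is Assumption 2t of [1].

**Assumption 1.** The subgraph induced by $\mathcal V_T$ is connected, and no two malicious nodes are neighbors.

An *audit schedule* is any infinite sequence of integers $0=K_0<K_1<K_2<\cdots$, known to all nodes. For $a\ge1$, audit $a$ takes place after $x[K_a]$ is broadcast and before $x[K_a+1]$ is computed. Links are removed only at audits. An audit is *quiet* if it removes no link, and time $K_0$ counts as a quiet audit.

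The goal is that no link between trustworthy nodes is removed, and that the trustworthy nodes converge to the average initial value of their final live component. As in [1], [6], this component may contain malicious nodes. This is unavoidable, since a malicious node may follow the protocol forever.

### B. An Energy Invariant

In this subsection, $W=W_{\mathcal H}$ and $\mu=\mu(\mathcal H)$ for a fixed connected subgraph $\mathcal H$. Let $\rho\in(0,1)$, and let $x[0],\dots,x[T]$ be *arbitrary* vectors indexed by the nodes of $\mathcal H$. Define

$$u[k]=x[k+1]-Wx[k],\qquad \phi[k]=x[k+1]-\rho\,x[k].$$

The coordinate $\phi_i[k]$ depends only on the broadcasts of $v_i$, so every neighbor of $v_i$ knows it.

**Lemma 1.** For any $c\in\mathbb R$, let $z_k=\rho^{-k}(x[k]-c\mathbf 1)$, $\Delta_k=z_{k+1}-z_k$, and $V(z)=z^\top(\rho I-W)z$. Then

$$V(z_T)+\sum_{k=0}^{T-1}\Delta_k^\top(\rho I+W)\Delta_k
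=V(z_0)+\frac2\rho\sum_{k=0}^{T-1}\rho^{-2k}\big(\phi[k]-(1-\rho)c\mathbf 1\big)^\top u[k]. \tag{4}$$

*Proof.* Since $W\mathbf 1=\mathbf 1$,

$$2\rho^{-k}u[k]=2(\rho z_{k+1}-Wz_k)=(\rho I-W)(z_{k+1}+z_k)+(\rho I+W)\Delta_k .$$

Take the inner product with $\Delta_k=\rho^{-k-1}(\phi[k]-(1-\rho)c\mathbf 1)$. By the symmetry of $W$, the first term on the right gives $V(z_{k+1})-V(z_k)$. Summing over $k$ gives (4). ∎

The energy $V$ is negative along $\mathbf 1$, and an adversary can move the state in that direction by injecting mass temporarily. However, (4) involves $V$ only at the two ends of the interval, so the mean needs to be controlled only at time $T$.

**Theorem 1.** Let $\rho\in(0,1)$ satisfy $\rho\ge\mu$. Suppose that every node $v_i$ of $\mathcal H$ satisfies

$$\sum_{k=0}^{T-1}\rho^{-2k}u_i[k]=0,\qquad \sum_{k=0}^{T-1}\rho^{-2k}\phi_i[k]\,u_i[k]=0. \tag{5}$$

Let $c$ be the mean of the entries of $x[T]$. Then, for $0\le k\le T$,

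$$\|x[k]-c\mathbf 1\|\le(1+\sqrt k)\,\rho^k\,\|x[0]-c\mathbf 1\|.$$

*Proof.* Apply Lemma 1 with this $c$. By (5), the last sum in (4) vanishes. Since $z_T\perp\mathbf 1$, we have $V(z_T)\ge(\rho-\mu)\|z_T\|^2\ge0$. Since $W$ is positive semidefinite, $V(z_0)\le\rho\|z_0\|^2$ and $\Delta_k^\top(\rho I+W)\Delta_k\ge\rho\|\Delta_k\|^2$. Therefore

$$\sum_{k=0}^{T-1}\|\Delta_k\|^2\le\|z_0\|^2 .$$

By the Cauchy–Schwarz inequality, $\|z_k\|\le\|z_0\|+\sum_{t<k}\|\Delta_t\|\le(1+\sqrt k)\|z_0\|$. ∎

The second condition in (5) is the energy balance. The first allows the energy to be centered at $c$, although no node knows $c$. The running-sum invariant will show that $c$ is the correct average.

### C. Ledgers and Removal of Links

Fix an audit $a\ge1$ and a node $v_i$. The *window* $\mathcal I_i$ is $\{K_{a-1},\dots,K_a-1\}$, except that $K_{a-1}$ is omitted if $v_i$ lost a link at audit $a-1$. The omitted iteration is the one in which (2) undoes the past exchanges over that link. Let

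$$h_i[k]=\rho^{2(K_a-1-k)}\,\big(1,\ \phi_i[k]\big)\in\mathbb R^2 .$$

For each live neighbor $v_l$ of $v_i$, define the *entry*

$$f_{il}=\frac1N\Big(\sigma_l[K_a]-\sigma_i[K_a],\ \ \sum_{k\in\mathcal I_i}h_i[k]\,\big(x_l[k]-x_i[k]\big)\Big)\in\mathbb R^3 .$$

Define also

$$s_i=\Big(x_i[K_a]-x_i[0],\ \ \sum_{k\in\mathcal I_i}h_i[k]\,\big(x_i[k+1]-x_i[k]\big)\Big)\in\mathbb R^3 .$$

We say that $v_i$ is *balanced* at audit $a$ if

$$s_i=\sum_{v_l\in\mathcal N_i[K_a-1]}f_{il}. \tag{6}$$

The first component of (6) is the invariant of [1]. By (3), the other two state that $\sum_{k\in\mathcal I_i}h_i[k]u_i[k]=0$.

Both $v_i$ and $v_l$ can compute $f_{il}$, and every neighbor of $v_i$ can compute $s_i$. Each weighted sum is updated by multiplying it by $\rho^2$ and adding the newest term, so no history is stored.

> **Algorithm 1: Averaging with sparse audits, at node $v_j$**
>
> **Input:** $x_j[0]$, a common parameter $\rho\in(0,1)$, and the schedule. All links are initially live.
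>
> For $k=0,1,2,\dots$:
>
> 1. Broadcast $x_j[k]$ and receive the neighbors' values.
> 2. For each live neighbor $v_i$, update the accumulators for $f_{ji}$, $f_{ij}$ and $s_i$.
> 3. If $k=K_a$ for some $a\ge1$:
>    - **Report.** Broadcast the *ledger*, which lists $f_{jl}$ for each live neighbor $v_l$.
>    - **Check.** For each live neighbor $v_i$, verify that its ledger has exactly one entry for each of its live links and no others, that the entry for $v_j$ equals $f_{ij}$, and that the entries add up to $s_i$.
>    - **Object.** If some neighbors fail, send one two-hop broadcast objecting to the links to them.
>    - **Remove.** Mark as removed every link to which one of its two endpoints has just objected. Reset the weighted sums.
> 4. Compute $x_j[k+1]$ by (2).

An objection from either endpoint of a link reaches both endpoints and all their neighbors. The live graph is therefore well defined, and each trustworthy node knows the live links and the window of each of its neighbors.

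### D. Proof of Correctness

Let $B$ be the number of links of $\mathcal G$ with a malicious endpoint. For a subgraph $\mathcal H$, let $x_{\mathcal H}[k]$ be the vector of its nodes' values, and let $\overline X_{\mathcal H}$ be the mean of $x_{\mathcal H}[0]$.

**Theorem 2.** Suppose that Assumptions 0 and 1 hold, and that the trustworthy nodes run Algorithm 1 with any audit schedule.

(i) No link between trustworthy nodes is removed. At most $B$ audits are not quiet, and the trustworthy nodes together send at most $B$ two-hop broadcasts in the entire execution.

(ii) Suppose that audits $a,a+1,\dots,b$ are quiet, where $0\le a<b$. Let $\mathcal H$ be the live component containing $\mathcal V_T$ during this period. If $\rho\ge\mu(\mathcal H)$, then for $K_a\le k\le K_b$,

$$\|x_{\mathcal H}[k]-\overline X_{\mathcal H}\mathbf 1\|\le\big(1+\sqrt{k-K_a}\big)\,\rho^{k-K_a}\,\|x_{\mathcal H}[K_a]-\overline X_{\mathcal H}\mathbf 1\|. \tag{7}$$

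(iii) Let $\mathcal H_\infty$ be the final live component containing $\mathcal V_T$. Suppose that $\rho\ge\mu(\mathcal H_\infty)$, which always holds for $\rho=1-4/N^3$. Then every trustworthy node converges to $\overline X_{\mathcal H_\infty}$ with error $O(\sqrt k\,\rho^k)$. If no link is ever removed, then (7) holds for all $k$ with $a=0$ and $\mathcal H=\mathcal G$.

*Proof.* (i) Let $v_i$ be trustworthy. The first component of (6) is (2) at $k=K_a-1$. The other two hold because $u_i[k]=0$ throughout $\mathcal I_i$. Thus $v_i$ is balanced. It also reports its true entries, so no trustworthy node objects to it.

Every removed link therefore has a malicious endpoint, which bounds the number of audits that are not quiet. Each two-hop broadcast by a trustworthy node removes at least one of its links to a malicious node, and distinct broadcasts remove distinct links. This gives the second bound.

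(ii) We first show that every node $v_i$ of $\mathcal H$ is balanced at audits $a+1,\dots,b$. By the proof of (i), we may assume that $v_i$ is malicious. It has a live neighbor, because $\mathcal H$ is connected and contains $\mathcal V_T$. All its neighbors are trustworthy by Assumption 1, and none of the live ones objected. Hence its ledger lists exactly its live links, each entry is the true one, and the entries add up to $s_i$. This is (6).

None of the windows at these audits omits an iteration. Rescale the last two components of (6) at each audit and add over the audits. This gives, for every node of $\mathcal H$,

$$\sum_{k=K_a}^{K_b-1}\rho^{-2(k-K_a)}\,\big(1,\ \phi_i[k]\big)\,u_i[k]=(0,0).$$

Since $\mathcal H$ is a component of the live graph, its residuals (3) form the vector $x_{\mathcal H}[k+1]-W_{\mathcal H}x_{\mathcal H}[k]$. So (5) holds on the interval from $K_a$ to $K_b$.

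Next, add the first component of (6) at audit $b$ over the nodes of $\mathcal H$. The two terms belonging to each link cancel, so the mean of $x_{\mathcal H}[K_b]$ is $\overline X_{\mathcal H}$. Theorem 1 now gives (7).

(iii) By (i), all audits from some index $a$ onward are quiet, and we may take $a=0$ if no link is removed. Apply (ii) with $b$ arbitrarily large. The choice $\rho=1-4/N^3$ is valid by (1). ∎

The universal choice of $\rho$ can be conservative. A logarithmic number of checks adapts to the actual graph.

**Corollary 1.** Under Assumptions 0 and 1, run the two weighted checks simultaneously for $\rho_m=1-2^{-m}$, $m=1,\dots,\lceil3\log_2N\rceil$. Then Theorem 2(i) holds, and the conclusions of (ii) and (iii) hold with $\rho=(1+\mu)/2$, where $\mu$ is the second eigenvalue of the component concerned. The nodes need not know $\mu$.

*Proof.* The proof of Theorem 2 applies to each $\rho_m$. Take the smallest $m\ge1$ with $2^{-m}\le1-\mu$. By (1), it lies in the stated range. It also satisfies $2^{-m}\ge(1-\mu)/2$, so $\mu\le\rho_m\le(1+\mu)/2$. ∎

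Sparse audits postpone detection. Moreover, the constant in Theorem 2(iii) depends on when the last link is removed and on how much was injected until then. Restarting the iteration gives a bound that depends on neither.

**Corollary 2.** Under Assumptions 0 and 1, let the nodes perform repeated runs of $T$ iterations, each followed by one audit. Each run starts on the current live graph, from the recorded initial values and with zero running sums. Suppose that $\rho=1-\gamma\in(0,1)$ is at least $\mu(\mathcal H)$ for every live component $\mathcal H\supseteq\mathcal V_T$ that occurs. If $0<\varepsilon<1$ and

$$T\ge\frac2\gamma\ln\frac{2}{\varepsilon\sqrt\gamma},$$

then all but at most $B$ runs end with $\|x_{\mathcal H}[T]-\overline X_{\mathcal H}\mathbf 1\|\le\varepsilon\|x_{\mathcal H}[0]-\overline X_{\mathcal H}\mathbf 1\|$.

*Proof.* As before, at most $B$ audits are not quiet. To every other run, the proof of Theorem 2(ii) applies with $a=0$ and $b=1$. Finally, $(1+\sqrt T)\rho^T\le2\sqrt T e^{-\gamma T}\le2\gamma^{-1/2}e^{-\gamma T/2}\le\varepsilon$. ∎

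Thus an accurate run occurs within $B+1$ audits, whatever the accuracy. Nodes far from a removed link are not told which runs were spoiled.

## IV. Numerical Example

Consider two linked nodes with $x[0]=(1,-1)$, where $v_1$ is malicious. Take $\rho=1/2$ and $K_1=3$. The two linear checks require

$$u_1[0]+u_1[1]+u_1[2]=0,\qquad u_1[0]+4u_1[1]+16u_1[2]=0.$$

Their solutions are $u_1=\lambda(4,-5,1)$ with $\lambda\in\mathbb R$, which produce the following values.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x_1[k]$ | $1$ | $4\lambda$ | $-3\lambda$ | $\lambda/2$ |
| $x_2[k]$ | $-1$ | $0$ | $2\lambda$ | $-\lambda/2$ |
| $\phi_1[k]$ | $4\lambda-1/2$ | $-5\lambda$ | $2\lambda$ | |

The linear checks alone therefore permit an arbitrarily large error. The quadratic check reads

$$\sum_{k=0}^24^k\phi_1[k]u_1[k]=148\lambda^2-2\lambda=0,$$

which leaves only $\lambda=0$ and $\lambda=1/74$. The second solution is an undetected deviation. It leaves each node with an error of $1/148$, well within (7).

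## V. Limits of Other Checking Schemes

A *local test* of $v_i$ at time $K$ sees $x_i[0],\dots,x_i[K]$, together with one entry per link of $v_i$ from this audit and from each earlier one. It accepts or rejects by an arbitrary rule. Throughout this section, entries are reported truthfully and links are removed only after a rejection. A test is *safe* if it accepts whenever $u_i[k]=0$ for all $k<K$, whatever the neighbors of $v_i$ have broadcast.

### A. Linear Checks

A test is *linear of order $d$* if the entry for each neighbor $v_l$ is the state $\xi[K]\in\mathbb R^d$ of a recursion

$$\xi[k+1]=A[k]\,\xi[k]+g[k]\,x_l[k]+g'[k]\,x_i[k],\qquad\xi[0]=0. \tag{8}$$

The coefficients are fixed in advance and may depend on the link. The update check and the invariant check of [1] form such a test with $d=2$ and $\xi[K]=(\sigma_l[K],\sigma_l[K-1])$. The other two parity checks of [1] only compare a node's own messages with each other.

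**Theorem 3.** Suppose that $v_i$ is the only malicious node, that the others follow (2), and that all nodes are audited by safe linear tests of order $d$.

(i) Let the audit times be random and independent of the broadcast values, and let $p_k$ be the probability that $v_i$ is audited at time $k$. Suppose that $\liminf_{n\to\infty}\frac1n\sum_{k=1}^np_k=0$. For every $\eta>0$, node $v_i$ has a strategy under which, with probability at least $1-\eta$, no test ever rejects and the value of a trustworthy node is unbounded.

(ii) If the schedule is deterministic and $K_a-K_{a-1}\ge d+1$ infinitely often, the same outcome can be achieved with certainty.

(iii) If the schedule is deterministic, $K_a-K_{a-1}\ge d+2$ infinitely often, and some node is at distance $d+2$ from $v_i$, then $v_i$ can avoid all rejections and make the disagreement between trustworthy nodes unbounded along the audit times.

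*Proof.* Fix a neighbor $v_l$ of $v_i$ and its recursion (8). A *burst at $t$* is a nonzero choice of $u_i[t],\dots,u_i[t+d]$ satisfying

$$\sum_{k=t}^{t+d}A[t+d]\cdots A[k+1]\,g[k]\,u_i[k]=0, \tag{9}$$

where an empty product is the identity. There are $d$ equations in $d+1$ unknowns, so a burst exists, and it can be scaled freely. Let $v_i$ perform disjoint bursts and have zero residual otherwise.

Suppose that, for each burst at $t$, no audit of $v_i$ falls in $\{t+1,\dots,t+d\}$. Consider the local history in which $x_l[k]$ is replaced by $x_l[k]+Nu_i[k]$. In that history all residuals of $v_i$ vanish, so every test accepts. By (9), the replacement changes no entry at any audit time. The tests of $v_i$ therefore accept the true history as well. The other nodes pass because their tests are safe.

Let $k_1$ be the first nonzero position of a burst. The burst changes $x_l[k_1+2]$ by $u_i[k_1]/N$, and later bursts do not affect this value. Choosing the scales successively, we can make $|x_l[k_1+2]|\ge m$ for the $m$th burst.

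For (ii), place a burst at $t=K_{a-1}$ in each long gap. For (i), the hypothesis implies $\liminf_t(p_{t+1}+\dots+p_{t+d})=0$. Choose infinitely many disjoint bursts for which these sums add up to at most $\eta$, and apply the union bound.

For (iii), place a burst at $t=K_a-d-2$ in each long gap. Let $r=K_a-1-k_1$, so that $1\le r\le d+1$. At time $K_a$, the burst has changed the value of a node $v_j$ at distance $r$ from $v_i$ by $(W_{\mathcal G}^{\,r})_{ji}\,u_i[k_1]\ne0$. It has not yet reached the nodes at distance $r+1$. Scaling the burst makes the difference between two such nodes arbitrarily large. ∎

By (ii), a deterministic linear audit must eventually report at least one number per link per iteration on average, as concurrent checking does.

### B. Checks That Detect Every Deviation

Allowing some deviations to pass is essential to the small size of our ledger. The proof is the standard fooling-set argument for equality [13].

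**Proposition 1.** Consider a single audit, at time $T$, of a node $v_i$ with at least two neighbors. Let the entry for each neighbor $v_l$ be a continuous function $\psi_l$ of $(x_i[k])_{k\le T}$ and $(x_l[k])_{k<T}$, with values in $\mathbb R^d$. If the test accepts exactly those local histories with $u_i[0]=\dots=u_i[T-1]=0$, then $d\ge T$.

*Proof.* Let $v_l$ broadcast $y\in\mathbb R^T$, let a second neighbor broadcast $-y$, and let $v_i$ and its other neighbors broadcast zeros. All residuals of $v_i$ vanish, so the test accepts.

Suppose that $\psi_l(0,y')=\psi_l(0,y)$ for some $y'\ne y$. The test then also accepts when $v_l$ alone switches to $y'$, although the residual becomes $(y-y')/N\ne0$. Hence $\psi_l(0,\cdot)$ is a continuous injection from $\mathbb R^T$ to $\mathbb R^d$. By invariance of domain, $d\ge T$. ∎

## VI. Extensions

We return to the notation of Section III-B, with $n$ nodes in $\mathcal H$, and let $\overline X$ be the mean of $x[0]$. Both results concern one run on a fixed graph, as in Corollary 2.

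### A. Finite Precision

**Proposition 2.** Let $\mu<\rho<1$, and let all values lie in $[-1,1]$. Suppose that, for each node, the three sums

$$\sum_{k<T}u_i[k],\qquad\sum_{k<T}\rho^{2(T-1-k)}u_i[k],\qquad\sum_{k<T}\rho^{2(T-1-k)}\phi_i[k]u_i[k]$$

are at most $\eta$ in absolute value. Then

$$\frac{\|x[T]-\overline X\mathbf 1\|}{\sqrt n}\le\eta+\frac{2(\rho^T+\sqrt\eta)}{\sqrt{\rho-\mu}} .$$

*Proof.* Let $c$ be the mean of $x[T]$. Then $|c|\le1$, and the first sums give $|c-\overline X|\le\eta$. Multiply (4) by $\rho^{2T}$ and drop the nonnegative sum on its left side. This gives

$$(\rho-\mu)\|x[T]-c\mathbf 1\|^2\le4n\rho^{2T+1}+2\rho n\eta\big(1+(1-\rho)|c|\big)\le4n(\rho^{2T}+\eta).$$

The triangle inequality completes the proof. ∎

Neighbors can verify the range condition directly. A trustworthy node that rounds each update by at most $\beta$ has all three sums bounded by $2T\beta$. A tolerance $\eta$ can therefore be enforced with numbers of $O(\log(NT/\eta))$ bits.

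### B. Accelerated Iterations

Three checks also suffice for the second-order iteration of [15].

**Proposition 3.** Let $x[-1]=x[0]$, and define $u[k]$ by

$$x[k+1]=(1+\rho^2)Wx[k]-\rho^2x[k-1]+u[k].$$

Suppose that $\rho\in(0,1)$ and $\theta:=\mu(1+\rho^2)/(2\rho)<1$. Suppose also that each node satisfies $\sum_{k<T}u_i[k]=0$ and (5), with $\phi_i[k]$ replaced by $x_i[k+1]-\rho^2x_i[k-1]$. Then

$$\|x[T]-\overline X\mathbf 1\|\le\sqrt{\frac{2}{1-\theta^2}}\;\rho^T\,\|x[0]-\overline X\mathbf 1\| .$$

*Proof.* Let $m_k=\mathbf 1^\top(x[k]-\overline X\mathbf 1)$, so that $m_{-1}=m_0=0$. The recursion and the two linear checks give

$$m_T-\rho^2m_{T-1}=\sum_{k<T}\mathbf 1^\top u[k]=0,\qquad m_T-m_{T-1}=\sum_{k<T}\rho^{2(T-1-k)}\mathbf 1^\top u[k]=0 .$$

Hence $m_T=m_{T-1}=0$. Put $z_k=\rho^{-k}(x[k]-\overline X\mathbf 1)$, $\kappa=(1+\rho^2)/\rho$, and

$$E_k=\|z_k\|^2+\|z_{k-1}\|^2-\kappa\,z_k^\top Wz_{k-1}.$$

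Since $z_{k+1}+z_{k-1}-\kappa Wz_k=\rho^{-k-1}u[k]$, taking the inner product with $z_{k+1}-z_{k-1}$ gives

$$E_{k+1}-E_k=\rho^{-2k-2}\big(x[k+1]-\rho^2x[k-1]-(1-\rho^2)\overline X\mathbf 1\big)^\top u[k].$$

The checks therefore imply $E_T=E_0$. Since $z_{-1}=\rho z_0$ and $W$ is positive semidefinite, $E_0\le2\|z_0\|^2$. Since $z_T$ and $z_{T-1}$ are orthogonal to $\mathbf 1$,

$$E_T\ge\|z_T\|^2+\|z_{T-1}\|^2-2\theta\|z_T\|\|z_{T-1}\|\ge(1-\theta^2)\|z_T\|^2 .$$

Combining the two bounds proves the claim. ∎

The residual again splits into a term that depends only on $v_i$ and one term per link, so the ledger applies as before. If $\mu\le1-\gamma$ with $0<\gamma\le1/4$, then $\rho=1-\sqrt\gamma$ gives $\theta\le1-\gamma^2$. The audit thus certifies the square-root speedup at the end of a run.

## VII. Conclusions and Future Work

We considered bidirectional networks in which the trustworthy nodes are connected and no two malicious nodes are neighbors. In this setting, audits of the running-sum algorithm can be deterministic, public and arbitrarily infrequent. Given a bound $\rho$ on the second eigenvalue, three numbers per link certify both the exact average and convergence at rate $\rho$. Safe linear tests of bounded order cannot do this.

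Two questions remain open. The first concerns directed graphs: our construction uses the symmetry of $W$, and it needs both endpoints of a link to hear each other. The second is whether a constant number of checks can certify a constant fraction of an unknown spectral gap, which Corollary 1 achieves with $O(\log N)$ checks.
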